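# A Four-Point Inequality for $p$-Resistance

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $r$ be the $p$-effective resistance of a weighted graph, $1<p<\infty$. The known triangle inequality says that $d=r^{1/(p-1)}$ is a metric. We prove the stronger inequality

$$d(a,c)+\lambda_p\,d(b,e)\le\max\{d(a,b)+d(c,e),\ d(a,e)+d(b,c)\},$$

whose case $b=e$ is the triangle inequality. For $1<p\le2$ the best constant is exactly $\lambda_p=2^{-1/(p-1)}$. For $p>2$ it is at least $\frac1{5(p-1)}$, and it is asymptotic to $(\log 2)/p$. We also show that the constant improves to $1$, its value on trees, as the triangle $a,b,c$ flattens. As an application we give a fixed-parameter algorithm for $k$-center clustering in $p$-resistance with ratio smaller than $2^{p-1}$.

## 1 Introduction

Graph-based learning needs distances that reflect both the length and the number of the paths joining two vertices. The $p$-effective resistance $r$ of Herbster and Lever [9] provides a family of them. It is the reciprocal of the minimum cut at $p=1$ and the electrical resistance at $p=2$. Herbster [8] proved that $d:=r^{1/(p-1)}$ satisfies

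$$d(a,c)\le d(a,b)+d(b,c),\qquad p\in(1,\infty).\tag{1}$$

In the language of circuits with a monomial conductance law, (1) goes back to Gvishiani and Gurvich [7]. Gurvich [6] extended it to directed graphs, together with its equality case: equality holds exactly when every path from $a$ to $c$ visits $b$. There is a proof by blocking duality [1], and there are versions for abstract $p$-resistance forms [10] and nonlinear resistance forms [12]. The exponent $1/(p-1)$ cannot be raised [8, 11]. These results widen the setting of (1) or show that it is tight, while the inequality remains a statement about three points.

We strengthen it by bringing in a fourth point. For vertices $a,b,c,e$ write

$$M:=\max\{d(a,b)+d(c,e),\ d(a,e)+d(b,c)\}.$$

Tree metrics are characterized by the four-point condition $d(a,c)+d(b,e)\le M$ [3]. Our main result is that every network satisfies

$$d(a,c)+\lambda\,d(b,e)\le M\tag{2}$$

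with a constant $\lambda>0$ depending only on $p$. We find the best constant exactly for $1<p\le2$. For $p>2$ we find it within a factor of five, and asymptotically as $p\to\infty$. Its exact value in that range is left open.

Taking $e=b$ in (2) gives (1). More generally, any vertex $e$ with $d(a,e)\le d(a,b)$ and $d(c,e)\le d(c,b)$ improves (1) to

$$d(a,c)\le d(a,b)+d(b,c)-\lambda\,d(b,e).$$

Inequality (2) does not follow from the metric axioms, or even from isometric embeddability in $\ell_1$. The corners of the unit square in $\ell_1^2$ violate it for every $\lambda>0$.

The linear case has a short derivation. Let $p=2$ and let $G$ be the Green function grounded at $b$. Then

$$M-d(a,c)=G(e,e)+2G(a,c)-2\min\{G(a,e),G(c,e)\}.$$

The classical bound $G(a,c)G(e,e)\ge G(a,e)G(e,c)$ shows that this is at least $\frac12G(e,e)=\frac12d(b,e)$. For $p\ne2$ potentials do not superpose, and a different argument is needed.

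Section 2 gives the definitions and the variational facts that we use. In Section 3, in Theorem 2, we prove (2) and the claims about its constant. Section 4 treats nearly flat triangles. We finish in Section 5 with $k$-center clustering.

## 2 $p$-Resistive networks

Let $\mathcal G=(V,E)$ be a finite connected undirected graph with edge weights $A_{ij}>0$, and let $p\in(1,\infty)$. Put $q:=p/(p-1)$, so that $q-1=1/(p-1)$ and $(q-1)p=q$.

A *labelling* is a vector $u\in\mathbb R^V$. Orient the edges arbitrarily and write $\nabla u=u_i-u_j$ on the edge $(i,j)$. The notation $\sum A\,(\cdots)$ denotes a weighted sum over the edges. With $s^{\langle p-1\rangle}:=\operatorname{sign}(s)|s|^{p-1}$, define the *power* and the associated pairing by

$$P(u):=\sum A\,|\nabla u|^p,\qquad \langle u,\phi\rangle:=\sum A\,(\nabla u)^{\langle p-1\rangle}\nabla\phi .$$

We write $\vee,\wedge$ for the pointwise maximum and minimum, and $u^\pm:=(\pm u)\vee0$.

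**Definition 1.** The *$p$-resistance* between distinct vertices $a$ and $c$ is

$$r(a,c):=\big(\min\{P(u):u_a=1,\ u_c=0\}\big)^{-1}.$$

We set $r(a,a):=0$ and $d:=r^{1/(p-1)}$.

Call $A_{ij}^{-1/(p-1)}$ the *length* of the edge $(i,j)$. In terms of lengths the circuit laws read as follows.

**Theorem 1** ([9]; see [8, Theorem 1]). *Distances between the remaining vertices are unchanged when two edges of lengths $\ell_1,\ell_2$ are replaced by*

1. *one edge of length $\ell_1+\ell_2$, if they are in series;*
2. *one edge of length $(\ell_1^{1-p}+\ell_2^{1-p})^{-1/(p-1)}$, if they are in parallel.*

The next two lemmas are standard. We include their proofs.

**Lemma 1** (Unit potentials). *For all $a,c\in V$,*

$$d(a,c)=\max_u\ \{q(u_a-u_c)-(q-1)P(u)\}.\tag{3}$$

*The maximizer $u$ is unique up to an additive constant, and we call it the unit potential from $a$ to $c$. It satisfies*

1. *$\langle u,\phi\rangle=\phi_a-\phi_c$ for every labelling $\phi$;*
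2. *$P(u)=u_a-u_c=d(a,c)$, and $u_c\le u\le u_a$;*
3. *$|u_i-u_j|\le d(i,j)$ for all $i,j\in V$.*

*Proof.* The case $a=c$ is trivial. Otherwise the least power subject to $u_a-u_c=t$ is $|t|^p/r(a,c)$. The function $qt-(q-1)|t|^p/r(a,c)$ has its maximum $d(a,c)$ at $t=d(a,c)$, which gives (3). Uniqueness follows from strict convexity, and item 1 is the first-order condition. Taking $\phi=u$ gives the equalities in item 2. Truncating $u$ to $[u_c,u_a]$ does not increase the power, so by uniqueness it does not change $u$.

For item 3, suppose $u_i>u_j$ and let $\bar u$ be the truncation of $u$ to $[u_j,u_i]$. On each edge $\nabla\bar u$ lies between $0$ and $\nabla u$. Hence $P(\bar u)\le\langle u,\bar u\rangle=u_i-u_j$. Using $\bar u$ in (3) for the pair $i,j$ gives $d(i,j)\ge u_i-u_j$. □

**Lemma 2** (Lattice inequality). *For all labellings $w,z$,*

$$P(w\vee z)+P(w\wedge z)\le P(w)+P(z).$$

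*Proof.* Fix an edge $(i,j)$. If $w-z$ does not change sign on it, the two increments are only permuted. Otherwise, say $w_i>z_i$ and $w_j<z_j$. The new increments $w_i-z_j$ and $z_i-w_j$ lie between the old ones and have the same sum. The claim follows from the convexity of $|\cdot|^p$. □

We will also *subdivide* edges. For $t\in(0,1)$, replace an edge of weight $A$ by two edges in series with weights $At^{1-p}$ and $A(1-t)^{1-p}$. Linear interpolation extends a labelling to the new vertex without changing its power, and it is the extension of least power. So distances between old vertices are unchanged, and maximizers such as those in (3) extend linearly. Given finitely many labellings, we may subdivide at their zeros until each is *one-signed* on every edge, meaning nonnegative at both ends or nonpositive at both ends.

## 3 Four-Point Inequality

The proof of (1) in [8] splits a potential by taking its maximum and minimum with a constant. We replace the constant by a potential that agrees with the given labelling at both $b$ and $e$.

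**Lemma 3** (Exchange). *Suppose $d(b,e)=1$. Then every labelling $w$ satisfies*

$$M\ \ge\ q\big(w_a-w_c+|w_e-w_b|\big)-(q-1)\big(P(w)+|w_e-w_b|^p\big).\tag{4}$$

*Proof.* Both sides are symmetric in $b$ and $e$, so assume $w_e\ge w_b$. Let $g$ be the unit potential from $e$ to $b$ with $g_b=0$, and put $z:=w_b+(w_e-w_b)g$. Then $z$ agrees with $w$ at $b$ and $e$, and $P(z)=|w_e-w_b|^p$. Using $w\vee z$ and $w\wedge z$ in (3),

$$\begin{aligned}d(a,b)&\ge q(w_a-w_b)-(q-1)P(w\vee z),\\ d(e,c)&\ge q(w_e-w_c)-(q-1)P(w\wedge z).\end{aligned}$$

Add these and apply Lemma 2. □

The right side of (4) rewards a gap between $w_b$ and $w_e$ of either sign. We will create such a gap by a random perturbation of the unit potential from $a$ to $c$. For $p\le2$ the cost of the perturbation is bounded by a variant of Clarkson's inequality [4] in which the random sign is biased. For $p>2$ the perturbation must also be confined to a band of potentials.

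**Theorem 2** (Four-Point Inequality). *Let $\lambda_p$ be the largest constant such that*

$$d(a,c)+\lambda_p\,d(b,e)\le\max\{d(a,b)+d(c,e),\ d(a,e)+d(b,c)\}\tag{5}$$

*for every graph $\mathcal G$ and all vertices $a,b,c,e$, not necessarily distinct. Then*

$$\lambda_p=2^{-1/(p-1)},\qquad p\in(1,2],\tag{6}$$

$$\frac1{5(p-1)}\le\lambda_p\le2^{1/(p-1)}-1\le\frac1{p-1},\qquad p\in(2,\infty),\tag{7}$$

*and*

$$\lambda_p=\frac{\log2}{p}+O\Big(\frac{\log p}{p^2}\Big)\qquad\text{as }p\to\infty.\tag{8}$$

*Proof.* We begin with the lower bounds. Let $u$ be the unit potential from $a$ to $c$. Exchanging $b$ and $e$ if necessary, assume that $\kappa:=u_e-u_b\ge0$. By Lemma 1,

$$M\ge d(a,b)+d(e,c)\ge(u_a-u_b)+(u_e-u_c)=d(a,c)+\kappa.\tag{9}$$

This settles the case $b=e$. Otherwise rescale the weights so that $d(b,e)=1$, and let $g$ be the unit potential from $e$ to $b$. Thus $g_e-g_b=P(g)=1$.

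*Lower bound in (6).* Put $\rho:=2^{-1/(p-1)}$. By (9) we may assume $\kappa<\rho$. Let $\xi$ be the random variable with values $\pm\rho$ and mean $\kappa$, and set

$$w:=u+(\xi-\kappa)g.$$

Then $|w_e-w_b|=|\xi|=\rho$ and $\mathbb E(w_a-w_c)=d(a,c)$. The variable $\xi-\kappa$ has mean zero and variance at most $\rho^2$. Since $p\le2$, the function $t^{p/2}$ is concave and subadditive. So on every edge

$$\mathbb E|\nabla w|^p\le\big(\mathbb E|\nabla w|^2\big)^{p/2}\le\big(|\nabla u|^2+\rho^2|\nabla g|^2\big)^{p/2}\le|\nabla u|^p+\rho^p|\nabla g|^p .$$

Summing gives $\mathbb EP(w)\le d(a,c)+\rho^p$. Take expectations in (4) and use $2\rho^{p-1}=1$ to obtain

$$M\ge d(a,c)+q\rho-2(q-1)\rho^p=d(a,c)+\rho .$$

*A localized perturbation for $p>2$.* Add constants to $u$ and $g$ so that $u_e=-u_b=\kappa/2$ and $g_e=-g_b=1/2$. Put $L:=(1+\kappa)/2$, let $\bar u$ be the truncation of $u$ to $[-L,L]$, and define

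$$h:=\big(g\wedge(L-|\bar u|)\big)\vee(|\bar u|-L).$$

Then $h_e=-h_b=1/2$. We make these definitions after subdividing so that $u$, $u\pm L$ and $g\pm u\pm L$, with all choices of signs, are one-signed on every edge. Each edge is then of one of two kinds:

- $\nabla\bar u=\nabla h=0$; or
- $\nabla\bar u=\nabla u$ and $\nabla h\in\{\nabla g,\nabla u,-\nabla u\}$.

In particular, by Lemma 1,

$$\Lambda:=P(\bar u)=\langle u,\bar u\rangle=\bar u_a-\bar u_c\le1+\kappa .$$

On each edge put $x:=|\nabla\bar u|$ and $y:=\max\{x,|\nabla g|\}$. Then

$$x\le y,\qquad|\nabla h|\le y,\qquad\sum A\,x^p=\Lambda,\qquad\sum A\,y^p\le\Lambda+1.\tag{10}$$

For parameters $\theta,\rho>0$ and a uniformly random sign $\sigma$, let

$$w:=u-\bar u+\theta\bar u+\sigma\rho h .$$

This labelling satisfies

$$\mathbb E(w_a-w_c)=d(a,c)-\Lambda+\theta\Lambda,\qquad w_e-w_b=\theta\kappa+\sigma\rho,$$

$$P(w)=d(a,c)-\Lambda+P(\theta\bar u+\sigma\rho h).$$

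Also $\mathbb E|w_e-w_b|\ge\rho$. Let $\Phi(s,t):=\frac12(|s+t|^p+|s-t|^p)$, which is even in each variable and nondecreasing in $|t|$. Taking expectations in (4) gives

$$M-d(a,c)\ \ge\ q\rho+(q\theta-1)\Lambda-(q-1)\Big[\sum A\,\Phi(\theta x,\rho y)+\Phi(\theta\kappa,\rho)\Big].\tag{11}$$

*Lower bound in (7).* By (9) we may assume $\kappa\le\frac1{5(p-1)}\le\frac2{5p}$. Take $\theta=1$ and $\rho=\frac1{2p}$.

For fixed $t\ge0$ the function $\Phi(s,t)-s^p$ is nondecreasing in $s\ge0$, because

$$(s+t)^{p-1}+(s-t)^{\langle p-1\rangle}\ge2s^{p-1}.$$

For $s\ge t$ this is convexity. For $s<t$ superadditivity bounds the left side below by $(2s)^{p-1}\ge2s^{p-1}$. Since $x\le y$, it follows that

$$\Phi(x,\rho y)\le x^p+(\Phi(1,\rho)-1)\,y^p.$$

For $0\le t\le\rho$ the bounds $1\pm t\le\exp(\pm t)$ give

$$\partial_t^2\Phi(1,t)\le p(p-1)\cosh\tfrac12\le\tfrac87p(p-1).$$

So $\Phi(1,\rho)-1\le\frac{p-1}{7p}$ by Taylor's theorem. Moreover $|\kappa\pm\rho|\le1$, so

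$$\Phi(\kappa,\rho)\le\kappa^2+\rho^2\le\frac{0.41}{p^2}\le\frac1{4p}.$$

Substituting into (11) and using (10),

$$(p-1)\big(M-d(a,c)\big)\ge\frac12-(2+\kappa)\frac{p-1}{7p}-\frac1{4p}\ge\frac3{14}+\frac1p\Big(\frac27-\frac1{35}-\frac14\Big)>\frac15 .$$

*Lower bound in (8).* Let $p$ be large, and put $\beta:=2^{1/(p-1)}$ and $\tau:=(\log p)/p$. Since $\beta-1=(\log 2)/p+O(p^{-2})$, by (9) we may assume $\kappa\le1/p$. Take $\theta=\beta(1-\tau)$ and $\rho=\beta\tau$.

By convexity, $((1-\tau)x+\tau y)^p\le(1-\tau)x^p+\tau y^p$. Since $x\le y$, the number $(1-\tau)x-\tau y$ lies in $[-\tau y,(1-2\tau)x]$. As $\beta^p=2\beta$, we get

$$\Phi(\theta x,\rho y)\le\beta\big[(1-\tau)x^p+\tau y^p+(1-2\tau)^px^p+\tau^py^p\big].$$

Now $(1-2\tau)^p\le p^{-2}$ and $\Phi(\theta\kappa,\rho)\le(2\beta\tau)^p$. So by (10) the bracket in (11) is at most $\beta\Lambda+O(\tau)$, with an absolute implied constant. Therefore

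$$M-d(a,c)\ge(\beta-1)+(1-\Lambda)\big(q\beta\tau-(\beta-1)\big)-O(\tau/p).$$

For large $p$ the factor $q\beta\tau-(\beta-1)$ is positive and $O(\tau)$, while $1-\Lambda\ge-1/p$. Hence $M-d(a,c)\ge\beta-1-O(\tau/p)$.

*Upper bounds.* Put $\rho:=2^{-1/(p-1)}$ again, and take the cycle $a,b,c,e$ with four edges of length $\ell$. By Theorem 1, $d(a,c)=d(b,e)=2\rho\ell$ and $M\le2\ell$. So $\lambda_p\le\rho^{-1}-1$, which completes (7) and (8).

Now add an edge of length $1$ joining $b$ and $e$. On the cycle, the unit potential from $a$ to $c$ has $u_b=u_e$, so $d(a,c)$ is still $2\rho\ell$. By (3), deleting $c$ cannot decrease $d(a,b)$. Theorem 1 and the convexity of $t^{1-p}$ then give

$$d(a,b)\le\big(\ell^{1-p}+(\ell+1)^{1-p}\big)^{-1/(p-1)}\le\rho\big(\ell+\tfrac12\big).$$

By symmetry the same bound holds for the other three sides, so $M-d(a,c)\le\rho$. On the other hand,

$$d(b,e)=\big(1+2(2\ell)^{1-p}\big)^{-1/(p-1)}\to1\qquad\text{as }\ell\to\infty.$$

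Thus $\lambda_p\le\rho$, which completes (6). □

One consequence is that two balls which barely overlap have a small intersection, however large their radii are.

**Corollary 1.** *The set $\{v:d(a,v)\le R_1,\ d(c,v)\le R_2\}$, if nonempty, has $d$-diameter at most $\big(R_1+R_2-d(a,c)\big)/\lambda_p$.*

*Proof.* If $b$ and $e$ belong to the set, then $M\le R_1+R_2$. Apply (5). □

## 4 Nearly flat triangles

If (1) is an equality then $b$ separates $a$ from $c$ [6], and the series law gives (2) with $\lambda=1$. We prove a stable form of this fact, with constants that do not depend on the graph.

Suppose $d(b,e)=1$. For $m\in\mathbb R$ define

$$\psi(m):=\max\{q(w_c-mw_e)-(q-1)P(w):w_b=0\},$$

so that $\psi(0)=d(b,c)$ and $\psi(1)=d(c,e)$. The maximizer $w$ is unique and depends continuously on $m$. Hence the convex function $\psi$ is differentiable, with $\psi'(m)=-qw_e$. The first-order condition is

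$$\langle w,\phi\rangle=\phi_c-m\phi_e\qquad\text{whenever }\phi_b=0,\tag{12}$$

and taking $\phi=w$ gives $\psi(m)=w_c-mw_e$. Put

$$X:=\psi(0)-w_c,\qquad Y:=m^q+mw_e\qquad(m\ge0).$$

**Lemma 4.** *There is $\eta>0$, depending only on $p$, such that $X\ge\eta Y$ whenever $0<m\le1$ and $w_e\le0$.*

*Proof.* First, $w_c\ge0$. Otherwise $\phi:=w\vee w_c$ is nonconstant and vanishes at $b$, and (12) gives $0<P(\phi)\le\langle w,\phi\rangle\le(1-m)w_c\le0$.

Let $g$ be $m^{q-1}$ times the unit potential from $e$ to $b$, with $g_b=0$. Then $g\ge0$ and $P(g)=mg_e=m^q$. Subdivide so that $w$ and $g\pm2w$ are one-signed on every edge. For $\phi_b=0$, equation (12) gives two expressions for one linear functional,

$$N(\phi):=\phi_c-\langle w^+,\phi\rangle=m\phi_e-\langle w^-,\phi\rangle.\tag{13}$$

The first involves only the values of $\phi$ on $\{w\ge0\}$, and the second only those on $\{w\le0\}$. So $N(\phi)$ depends only on the values on $\{w=0\}$. In particular $N(w^\pm)=0$, that is,

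$$P(w^+)=w_c,\qquad P(w^-)=-mw_e.$$

Likewise $h:=(g-2|w|)^+$ satisfies $N(h)=N(g)=:\nu$. Using $w^+$ in the definition of $\psi(0)$ shows that $X\ge0$, so we may assume $Y>0$.

Let $B(s,t):=|t|^p-|s|^p-ps^{\langle p-1\rangle}(t-s)$. This is nonnegative and vanishes only when $s=t$. By (13),

$$D:=\sum A\,B(\nabla w^-,\nabla g)=m^q+(p-1)P(w^-)-p(m^q-\nu)=p\nu-(p-1)Y.$$

Since $D\ge0$ and $Y>0$,

$$Y\le q\nu,\qquad D\le p\nu.\tag{14}$$

Let $\Omega$ be the set of edges with $g\ge2|w|$ at both ends. On all other edges $h$ vanishes. On an edge of $\Omega$ write $s=\nabla|w|$ and $t=\nabla g$, so that $\nabla h=t-2s$ and $\nabla w^\pm\in\{0,s\}$. Adding the two expressions for $N(h)$ gives

$$2\nu=h_c+mh_e-\langle|w|,h\rangle\ge\sum_\Omega A\,s^{\langle p-1\rangle}(2s-t).\tag{15}$$

There is a constant $K_1=K_1(p)$ such that, for all real $s,t$,

$$|s|^p+|t|^p\le3s^{\langle p-1\rangle}(2s-t)+K_1\min\{B(s,t),B(0,t)\}.$$

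Indeed, by homogeneity it suffices to consider the unit circle. There the minimum vanishes only when $t=s$ or $t=0$, and at those points the inequality is strict. Compactness then provides $K_1$. Summing over $\Omega$ and using (14) and (15),

$$\sum_\Omega A\,(|s|^p+|t|^p)\le(6+pK_1)\,\nu.\tag{16}$$

Finally, use $w^++\varepsilon h$ in the definition of $\psi(0)$, where $0<\varepsilon\le1$. By (13),

$$X\ge q\varepsilon\nu-(q-1)\sum_\Omega A\,B(\nabla w^+,\nabla w^++\varepsilon\nabla h).$$

The map $s\mapsto s^{\langle p-1\rangle}$ is locally Hölder continuous with exponent $\min\{p-1,1\}$. By homogeneity, each value of $B$ in this sum is therefore at most a constant depending on $p$ times $\varepsilon^{\min\{p,2\}}(|s|^p+|t|^p)$. So (16) gives

$$X\ge\big(q\varepsilon-K_2\,\varepsilon^{\min\{p,2\}}\big)\nu,\qquad K_2=K_2(p).$$

For a small enough $\varepsilon=\varepsilon(p)$ we obtain $X\ge q\varepsilon\nu/2\ge\varepsilon Y/2$ from (14). □

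**Theorem 3.** *For every $p\in(1,\infty)$ there are $K>0$ and $\gamma\in(0,1)$ with the following property. For every graph and all vertices $a,b,c,e$, if $\delta:=d(a,b)+d(b,c)-d(a,c)$, then*

$$d(a,c)+d(b,e)\le M+K\,\delta^{\gamma}\,d(b,e)^{1-\gamma}.$$

*Proof.* Take $\eta$ from Lemma 4, and put $\gamma:=\eta/(1+\eta)$ and $K:=(1+\eta)\eta^{-\gamma}$. By (9), $M\ge d(a,c)$. So we may assume that $b\ne e$, that $d(b,e)=1$, and that $m_0:=(\delta/\eta)^{1/q}<1$.

Let $u$ be the unit potential from $a$ to $c$ with $u_b=0$. The statement is symmetric in $a$ and $c$, so assume $u_e\ge0$. Then $u^-$ vanishes at $b$ and $e$. Use $u^+$ in (3) for $d(a,b)$, and $u^-$ in the definition of $\psi(m)$. By Lemma 2 we get $d(a,b)+\psi(m)\ge d(a,c)$. Consequently

$$I(m):=\psi(0)+m^q-\psi(m)\le m^q+\delta\qquad(m\ge0).\tag{17}$$

Observe that $I=X+Y$ and $mI'=qY$.

Let $m_*$ minimize $\psi$ on $[0,1]$. At $m=1$ the maximizer is the unit potential from $c$ to $e$, so $w_e\le0$ and $\psi'(1)\ge0$. Hence, if $m_*>0$, then $\psi'(m_*)=0$, and so $w_e=0$ and $Y=m_*^q$ there. Lemma 4 and (17) then give

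$$(1+\eta)m_*^q\le I(m_*)\le m_*^q+\delta.$$

Thus $m_*\le m_0$ in all cases, and $w_e\le0$ throughout $(m_0,1]$.

On this interval Lemma 4 yields $mI'\le\frac q{1+\eta}I$, so $m^{-q/(1+\eta)}I(m)$ is nonincreasing. With (17),

$$I(1)\le m^{-q/(1+\eta)}(m^q+\delta)\le(1+\eta)m^{q\gamma},\qquad m_0<m\le1.$$

Letting $m\downarrow m_0$ gives $I(1)\le K\delta^\gamma$. Finally,

$$M\ge d(a,b)+d(c,e)=d(a,c)+\delta+1-I(1)\ge d(a,c)+1-K\delta^\gamma.\qquad□$$

## 5 Clustering with $p$-resistance

The $k$-center problem asks for $k$ vertices that minimize the largest distance from a vertex to its nearest center. Herbster [8] deduced from (1) that the farthest-first heuristic has ratio $2$ with respect to $d$, and so ratio $2^{p-1}$ with respect to $r$. In general metric spaces, achieving any fixed ratio below $2$ is W[2]-hard with parameter $k$ [5, Theorem 9]. Corollary 1 lets us go below $2$ for $p$-resistance. The device of guessing the cluster of a badly served point is due to Bădoiu, Har-Peled and Indyk [2].

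Fix $0<\lambda\le\lambda_p$ and put $\alpha:=\frac{2+\lambda}{1+\lambda}<2$.

> **Input:** the metric $d$ on $V$, a radius $R$, and indices $j_1,\dots,j_{2k}\in\{1,\dots,k\}$.
>
> **Initialization:** the centers $z_1,\dots,z_k$ are undefined.
>
> **for** $t=1,\dots,2k$ **do**
> 1. Let $x$ be the first vertex at distance more than $\alpha R$ from every defined center. If there is none, leave the loop.
> 2. If $z_{j_t}$ is undefined, set $z_{j_t}:=x$. Otherwise replace $z_{j_t}$ by the first vertex within distance $R$ of both $z_{j_t}$ and $x$, and abandon the run if there is none.
>
> **return** the defined centers.

Figure 1: One run of the clustering algorithm. The vertices are taken in a fixed order.

**Theorem 4.** *Given the distances $d$ of an $n$-vertex graph, a $k$-center clustering within a factor $\alpha^{p-1}$ of optimal with respect to $p$-resistance can be found in time $k^{2k}n^{O(1)}$. For $p=2$ and $\lambda=\frac12$ the factor is $\frac53$.*

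*Proof.* Execute Figure 1 for every pairwise distance $R$ and every sequence of indices, and keep the best output.

Let $v_1^*,\dots,v_k^*$ be optimal centers, and assign each vertex to a nearest one. Consider the run in which $R$ is the optimal $d$-radius and each $j_t$ is the cluster of the vertex $x$ selected at step $t$. When an index $j$ occurs for the second time, the old center $a$ and the vertex $x$ are both within $R$ of $v_j^*$, and $d(a,x)>\alpha R$. So a replacement $z_j$ exists, and Corollary 1 gives

$$d(z_j,v_j^*)\le\frac{(2-\alpha)R}{\lambda}=(\alpha-1)R.$$

From then on the whole of cluster $j$ is within $\alpha R$ of $z_j$, and $j$ does not occur again.

Either the loop ends early, or every index occurs twice. In both cases every vertex is within $\alpha R$ of a center. Raising to the power $p-1$ gives the bound for $r$. □
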